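\documentclass[preprint,nofootinbib,amsmath,amssymb,aps,pre]{revtex4}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\op}{{\rm op}}
\newcommand{\hc}{^\dagger}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Zero modes beyond first order perturbation theory:\\
universal spectra and a surviving parity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Hermitian matrices with zero modes, a spectral symmetry about the origin and a bounded mean level density are studied under centred random perturbations whose matrix elements are as large as the level spacing. The perturbation need not be Hermitian. It is built from Haar rotated matrices without dominant singular values, in any of the ten symmetry classes, or from matrices with independent entries and bounded fourth moments. The microscopic spectrum is proved to be approximated by that of a finite block of low modes. On this block the perturbation becomes Gaussian, provided in the case of independent entries that the modes are delocalized. This yields the universality of the quenched Wilson and Osborn ensembles for independent entries with finite moments. Although the zero modes are now mixed with the other levels, an explicit product over the small eigenvalues returns the parity of their number. For homogeneous perturbations with independent entries this persists up to almost macroscopic strength. For real and complex chiral ensembles whose perturbation has a non-zero Hermitian part and no block structure, only the parity can be recovered with certainty: the limit laws for two indices are mutually singular if the difference is odd and equivalent if it is even.
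\end{abstract}

\maketitle

\section{Introduction}

Exact zero modes record the topology of a gauge field or of a superconductor, but they are rarely observed unperturbed. The Wilson discretization of the Dirac operator violates chiral symmetry, and a wire carrying a Majorana mode is coupled to its surroundings. What one sees is the spectrum of
\begin{align}\label{model}
K=A+P,
\end{align}
where the Hermitian $N\times N$ matrix $A$ has $\nu$ zero modes, while $P$ need neither share the symmetries of $A$ nor be Hermitian.

For weak perturbations the outcome is understood. In the Wilson theory the former zero modes follow a Gaussian ensemble of size $\nu\times\nu$ \cite{DSV,ADSV}. Kieburg, Mielke and Splittorff \cite{KMS} traced this to a central limit theorem for a $\nu\times\nu$ block of a Haar rotated matrix. Together with Rud \cite{KMRS} they obtained the elliptic Ginibre ensemble in the same way for non-Hermitian $P$. Their motivation was to recognize topological modes after the perturbation, which is also an experimental difficulty \cite{BA}. They work where first order perturbation theory is exact, so that the $\nu$ modes stay apart from the other levels. Once the matrix elements of $P$ reach the level spacing this separation is lost, and two questions remain: {\sl Is the microscopic spectrum still universal, and what does it remember of $\nu$?}

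In this regime several Gaussian models have been solved, notably the Wilson ensemble \cite{DSV,ADSV,AN,KVZ} and Osborn's ensemble for non-zero chemical potential \cite{Osborn}. The closest universality theorems that we know concern spectra without zero modes. The bulk limit at weak non-Hermiticity \cite{FKS} was extended to ensembles with trace constraints in \cite{ACV}, and to complex Wigner matrices with smooth densities in \cite{Osman}. The Hermitian orthogonal-unitary crossover was recently treated in the bulk and at the soft edge \cite{EZ}.

We answer the first question for every $A$ with a spectral symmetry and a bounded mean level density, and for centred perturbations that are Haar rotated or have independent entries. The precise conditions are listed in Section~\ref{sec:results}. Degenerate perturbation theory becomes exact again when the block of zero modes is enlarged to all levels in $[-L,L]$ and $L$ is sent to infinity after $N$. On this block the perturbation is Gaussian in the limit, where for independent entries we need delocalized modes. Thus the central limit theorem of \cite{KMS,KMRS} governs the whole crossover, and the Wilson and Osborn limits do not depend on the distribution of the entries.

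Under the same conditions, and without delocalization, we show that $(-1)^\nu$ is the limit of an explicit product over the small eigenvalues of $K$. No symmetry of $K$ is needed for this. For homogeneous perturbations with independent entries the result extends to matrix elements of variance $N^{1-\delta}$, in units in which variance $N$ is a macroscopic perturbation. For the chiral ensemble of \cite{KMRS}, with a non-zero Hermitian part in $P$, we also prove a converse. At any fixed coupling the limit laws for $\nu$ and $\nu+2$ have the same null sets. The integer index is therefore reduced exactly to its parity.

The main tool is a bound on the second moment of $\det(1+BP)$ that is uniform in $N$. Second moments of characteristic polynomials were used to obtain compactness in \cite{BCG}. Our treatment of the Haar average through quadratic Grassmann invariants follows the idea behind the colour-flavour transformation \cite{Zirnbauer}. The parity formula is a relative of the spectral asymmetry of \cite{APS} and of the scattering invariant of \cite{ADHWB}. Its use of slowly varying linear statistics is borrowed from number rigidity \cite{GP}.

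Section~\ref{sec:results} gives the conditions, the results and two realizations. The determinant is bounded in Section~\ref{sec:bound}, and the microscopic spectrum is derived in Section~\ref{sec:micro}. Section~\ref{sec:parity} proves the parity formula and Section~\ref{sec:chiral} treats the chiral ensembles. Stronger perturbations are the subject of Section~\ref{sec:strong}, and Section~\ref{sec:conclusion} concludes.

\section{Symmetry Classes, Results and Two Realizations}
\label{sec:results}

\subsection{Conditions on the operators}

Energies are measured in units in which the level spacing of $A$ near the origin is of order one. We write $\|\cdot\|_\op$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms, and $X^*$ for the entrywise complex conjugate. Constants $c,C>0$ never depend on $N$.

We split the coordinates into a fixed number $m$ of blocks of sizes $N_l\geq cN$, with projectors $\Gamma_l$. In the applications $m=1$, or $m=2$ with $\gamma_5=\Gamma_1-\Gamma_2$. The Hermitian matrix $A$ may be random and is independent of $P$. Its eigenvalues are $a_j$, and we set $\nu=\dim\ker A$ and
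\begin{align}
t(y)=\sum_j\frac{y}{a_j^2+y^2}.
\end{align}
We assume the following.
\begin{itemize}
\item[(A1)] $\Tr\Gamma_lf(A)=0$ for every $l$ and every odd function $f$.
\item[(A2)] $\E\,t(y)\leq C$ for all $y\geq1$.
\end{itemize}
Condition (A1) makes the spectrum symmetric about the origin. For $m=1$ it says nothing more, and for $m=2$ it holds if $A$ anticommutes with $\gamma_5$. Condition (A2) says that the mean number of levels in $[-y,y]$ is $O(y)$.

The perturbation is a sum of a fixed number of independent terms $P'$, each of one of two types.
\begin{itemize}
\item[(H)] $P'=USV\hc$ with a fixed matrix $S$ and $U=\rho(g)$, $V=\rho'(g)$. Here $g$ is Haar distributed on a product of a fixed number of groups ${\rm O}(n)$, ${\rm U}(n)$, ${\rm USp}(2n)$, each with $n\geq cN$. The representations $\rho,\rho'$ are unitarily equivalent to direct sums of defining representations and their conjugates. Every matrix $\Gamma$ with $U\Gamma V\hc=\Gamma$ for all $g$ is a linear combination of the $\Gamma_l$, and
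\begin{align}\label{Scond}
\E P'=0,\qquad\|S\|_2\leq CN,\qquad\|S\|_\op=o(N).
\end{align}
\item[(W)] The diagonal entries and the pairs $(P'_{xx'},P'_{x'x})$, $x<x'$, are independent. The entries are centred with fourth moments at most $C$. For $x\neq x'$ the number $\tau_{xx'}=\E P'_{xx'}P'_{x'x}$ depends only on the blocks containing $x$ and $x'$.
\end{itemize}
In both cases the matrix elements may be of order one. Type (H) contains the first model of \cite{KMRS},
\begin{align}
P=U_RS_RU_R\hc+iU_IS_IU_I\hc ,
\end{align}
with each term in any of the ten classes \cite{AZ}, a common $\gamma_5$ where one is needed, and the couplings absorbed in $S_R$ and $S_I$. The first and last conditions in \eqref{Scond} correspond to the trace condition and to the condition $q^{(N)}\to\infty$ of that work. Its second model $USV\hc$ is included when $U$ and $V$ are independent and the Haar measure is undeformed.

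\subsection{General results}

Let $\Lambda_X$ be the point process of eigenvalues of a matrix $X$, and let $\Lambda_X(f)$ be the sum of $f$ over them, with algebraic multiplicity. Test functions $f:\mathbb{C}\to\mathbb{R}$ are continuous with compact support, and point processes carry the corresponding vague topology. Let $\Pi_L$ be the spectral projector of $A$ onto $[-L,L]$. We denote by $X_L$ the restriction of $\Pi_LX\Pi_L$ to the range of $\Pi_L$.

\begin{theorem}\label{thm:univ}
Assume (A1) and (A2), and let $P$ be a sum of terms of type (H) or (W).

(a) The processes $\Lambda_K$ are tight. For every test function, $\Lambda_K(f)-\Lambda_{A_L+P_L}(f)\to0$ in probability as $N$ and $L$ tend to infinity in any manner.

(b) If $P$ contains a term of type (W), assume also that $\max_x(\Pi_L)_{xx}\to0$ in probability for each fixed $L$. Let $G$ be the centred Gaussian matrix, independent of $A$, whose real and imaginary entries have the same covariances as those of $P$. Then for every bounded Lipschitz function $h$,
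\begin{align}
\lim_{L\to\infty}\limsup_{N\to\infty}
\left|\E h(\Lambda_K(f))-\E h(\Lambda_{A_L+G_L}(f))\right|=0 .
\end{align}
\end{theorem}

The approximation made in \cite{KMRS} corresponds to $L=0$. To state the second result we introduce
\begin{align}\label{phi}
\varphi(x)=\frac{(x-i)^2(x+2i)}{(x+i)^2(x-2i)} .
\end{align}

\begin{theorem}\label{thm:parity}
Assume (A1) and (A2), and let $P$ be a sum of terms of type (H) or (W). Let $y\to\infty$ and $R/y^3\to\infty$ as $N\to\infty$, however slowly. Then the eigenvalues $\lambda_j$ of $K$ satisfy
\begin{align}\label{parity}
(-1)^\nu\prod_{|\lambda_j|\leq R}\varphi(\lambda_j/y)\longrightarrow1
\end{align}
in probability. Consequently, any limit law of $\Lambda_K$ obtained with even $\nu$ and any limit law obtained with odd $\nu$ are mutually singular.
\end{theorem}

Since $\nu\equiv N$ modulo two, the parity is trivially known to someone who can count all eigenvalues. The content of \eqref{parity} is that the eigenvalues near the origin suffice, with no knowledge of $N$ or of the couplings. For the Gaussian unitary ensemble, in contrast, the local limit is the same for even and odd $N$.

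\subsection{Chiral Ensemble}

Fix $\nu\geq0$, let $N=2n+\nu$, and consider
\begin{align}\label{chiral}
K=\sqrt n\begin{pmatrix}0&X\\X\hc&0\end{pmatrix}+P_R+iP_I .
\end{align}
The $(n+\nu)\times n$ matrix $X$ has independent entries with a fixed centred distribution of variance one, all of whose moments are finite. The entries are real for $\beta=1$. For $\beta=2$ they have independent real and imaginary parts of equal variance.

The Hermitian matrices $P_R$ and $P_I$ are independent, and real if $\beta=1$. Each has one of three shapes: full, block diagonal or block off-diagonal. The off-diagonal entries allowed by the shape have variance $\sigma_R^2$ and $\sigma_I^2$, respectively. Each matrix is of one of two kinds. It may be a term $USU\hc$ of type (H), with group ${\rm U}(N)$ for the full shape and ${\rm U}(n+\nu)\times{\rm U}(n)$ otherwise, and with orthogonal groups for $\beta=1$. Or it may be of type (W), where for $\beta=2$ the squares of the off-diagonal entries have mean zero.

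Two full shapes give the chiral ensemble of \cite{KMRS}. For $P_R=0$ the matrix $iK$ is the quenched Wilson ensemble if $P_I$ is block diagonal, and the quenched Osborn ensemble at weak non-Hermiticity if $P_I$ is block off-diagonal.

\begin{theorem}\label{thm:chiral}
(a) For the ensemble \eqref{chiral}, $\Lambda_K$ converges in law. The limit $\mathsf{P}_\nu$ depends only on $\nu$, $\beta$, $\sigma_R$, $\sigma_I$ and the two shapes. In particular it equals the limit for Gaussian matrices.

(b) If $\nu-\nu'$ is odd, then $\mathsf{P}_\nu$ and $\mathsf{P}_{\nu'}$ are mutually singular. If $\nu-\nu'$ is even, both shapes are full and $\sigma_R>0$, then they are mutually absolutely continuous.
\end{theorem}

\subsection{Majorana Ensemble}

One end of a superconducting wire is modelled by $A=iM$ with $M$ real and antisymmetric. Generically $\nu=0$ or $1$, so the parity is the whole index. Condition (A1) holds with $m=1$. Whenever (A2) holds, Eq.~\eqref{parity} therefore decides whether a Majorana mode was present, even if $P$ breaks both particle-hole symmetry and Hermiticity.

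The Majorana ensemble of \cite{KMRS} couples two copies, $A=iM\oplus(-iM)$. Theorem~\ref{thm:univ} applies to it under (A2). Its number of zero modes is always even, so \eqref{parity} does not separate its two phases.

\section{A Uniform Bound on the Characteristic Polynomial}
\label{sec:bound}

The secular equation has the form $\det(1+B(P-w))=0$ with $B$ a resolvent of $A$. The tail of $B$ is small in the Hilbert--Schmidt norm, but the norm of $P$ diverges, so a Neumann series is of no use. We estimate the determinant as a whole.

Call a matrix $B_1$ {\sl balanced} if $\Tr\Gamma_lB_1=0$ for all $l$. Let $\mathcal{B}(r,\varepsilon)$ be the set of deterministic matrices $B_0+B_1$ with $\|B_0\|_1\leq r$, $\|B_1\|_2\leq\varepsilon$ and $B_1$ balanced.

\begin{proposition}\label{prop}
There is $\varepsilon\in(0,1)$, and for every $r$ a constant $M$, such that for all $N$, $w\in\mathbb{C}$ and $B\in\mathcal{B}(r,\varepsilon)$,
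\begin{align}\label{L2}
\E|\det(1+B(P-w))|^2\leq Me^{2|w|^2}.
\end{align}
If $B\in\mathcal{B}(r,\varepsilon/2)$ and $B'\in\mathcal{B}(\delta,\delta)$ with $\delta\leq\varepsilon/2$, then
\begin{align}\label{stab}
\E|\det(1+(B+B')(P-w))-\det(1+B(P-w))|^2\leq M\delta^2e^{2|w|^2}.
\end{align}
\end{proposition}

The second estimate follows from the first after enlarging $M$. Indeed, $\zeta\mapsto\det(1+(B+\zeta B')(P-w))$ is a polynomial with values in $L^2$. It is bounded by \eqref{L2} on the disc $|\zeta|\leq\varepsilon/(2\delta)$, and the Schwarz lemma applies. The rest of this section proves \eqref{L2}.

We will use a variant of Carleman's inequality,
\begin{align}\label{carleman}
|\det(1+T_0+T_1)|\leq\exp\left(5\|T_0\|_1+2\|T_1\|_2^2\right)\qquad\text{if }\Tr T_1=0 .
\end{align}
To see it, triangularize $T_0+T_1$ unitarily. Each eigenvalue is then a sum $\lambda=\lambda_0+\lambda_1$ of diagonal entries of $T_0$ and $T_1$, and
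\begin{align}\label{scalar}
\ln|1+\lambda|-{\rm Re}\,\lambda\leq\min\{|\lambda|^2/2,\,2|\lambda|\}\leq4|\lambda_0|+2|\lambda_1|^2 .
\end{align}
Summing over the eigenvalues gives \eqref{carleman}.

\subsection{Grassmann representation}

Take $4N$ Grassmann generators $\theta=(\bar\psi,\bar\chi,\psi,\chi)$. For an antisymmetric matrix $Q$ put $[Q]=\theta^TQ\theta/2$. Let $(\cdot,\cdot)$ be the bilinear form and $\langle\cdot,\cdot\rangle$ the Hermitian form for which the ordered monomials are orthonormal. The standard overlap formula \cite{OY} reads
\begin{align}\label{overlap}
\big(e^{[Q]},e^{[Q']}\big)^2=\det(1+Q^TQ'),\qquad 2\big([Q],[Q']\big)=\Tr Q^TQ' .
\end{align}
For an $N\times N$ matrix $Y$ define the antisymmetric matrix $\widehat Y$ by $[\widehat Y]=\bar\psi^TY\psi+\bar\chi^TY^*\chi$. Its singular values are those of $Y$, each taken four times. With $\Omega_B=\exp[\widehat{B^T}]$, Eq.~\eqref{overlap} gives
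\begin{align}\label{rep}
|\det(1+BY)|^2=\big(\Omega_B,e^{[\widehat Y]}\big).
\end{align}
Even elements commute and the terms of $P$ are independent. For $Y=P-w$ the mean of $e^{[\widehat Y]}$ is therefore the product of $\exp(-w\bar\psi^T\psi-w^*\bar\chi^T\chi)$ and one factor $\Phi=\E\exp[\widehat{P'}]$ for each term.

Call $Q$ {\sl neutral} if $([\widehat{B_1^T}],[Q])=0$ for every balanced $B_1$. Our aim is to find, for each factor $\Phi$, neutral matrices $Q_1,\dots,Q_d$ with $d\leq C$ and $\|Q_a\|_\op\leq1$ such that the part of $\Phi$ of degree $2k$ is
\begin{align}\label{poly}
\Phi_k=\sum_{|\alpha|=k}p_\alpha\,\omega^\alpha,\qquad
\sum_{|\alpha|=k}|p_\alpha|\leq\frac{C^k}{\sqrt{k!}}\qquad(k\leq c_0N).
\end{align}
Here $\omega_a=[Q_a]$, $\alpha$ is a multi-index and $c_0>0$ is a constant.

\subsection{Haar rotated terms}

For a term of type (H) we have $\widehat{P'}=\mathcal{U}\widehat S\,\mathcal{U}^T$ with $\mathcal{U}=U\oplus U^*\oplus V^*\oplus V$. Hence $\Phi$ is the orthogonal projection of $e^{[\widehat S]}$ onto the invariants of the group. By the first fundamental theorem for the classical groups, the invariants in the exterior algebra of a sum of defining representations and their duals are generated by those of degree two \cite{Howe}. Every invariant $Q$ is neutral. Indeed, its $\bar\psi\psi$ block and the conjugate of its $\bar\chi\chi$ block satisfy $U\Gamma V\hc=\Gamma$, so they are combinations of the $\Gamma_l$.

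After a unitary change of generators, those on which one factor of the group acts fall into $n$ cells of bounded size. Cell $x$ holds the $x$th coordinate of every copy of the representation, or the $x$th pair of coordinates for ${\rm USp}(2n)$. A quadratic invariant is a sum of identical terms, one in each cell. We choose a basis $\omega_a=\sum_x\omega_{a,x}$ such that the $\omega_{a,x}$ in one cell are orthonormal. Then $\|Q_a\|_\op\leq1$, the number $d$ of basis elements for all factors is bounded, and $\Phi_k=\sum p_\alpha\omega^\alpha$ for some coefficients.

To bound these, put $\mathcal{N}^2=\sum\alpha!|p_\alpha|^2$. Project onto the monomials with at most two generators in each cell. The image of $\omega^\alpha$ is the sum over all ways to place its $k$ factors in distinct cells. The images are orthogonal for different $\alpha$. Each has squared norm $\alpha!$ times the number of ordered placements, which is at least $(cN/2)^k$ for $k\leq c_0N$ and $c_0=c/2$. Therefore
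\begin{align}\label{gram}
(cN/2)^k\mathcal{N}^2\leq\langle\Phi_k,\Phi_k\rangle
=\sum_{|\alpha|=k}p_\alpha^*\,\big\langle\omega^\alpha,e^{[\widehat S]}\big\rangle .
\end{align}
By \eqref{overlap}, the square of the generating function $\sum_\alpha s^\alpha\langle\omega^\alpha,e^{[\widehat S]}\rangle/\alpha!$ is $\det(1+\sum_as_aQ_a\hc\widehat S)$. The traces $\Tr Q_a\hc\widehat S$ vanish because $\E P'=0$. By \eqref{carleman} and \eqref{Scond} the generating function is at most $\exp(CN^2\varrho^2)$ on the polydisc of radius $\varrho$. Cauchy's estimate with $\varrho=\sqrt k/N$ yields
\begin{align}
\big|\big\langle\omega^\alpha,e^{[\widehat S]}\big\rangle\big|
\leq\alpha!\,(CN)^kk^{-k/2}\leq\sqrt{\alpha!}\,(CN)^k .
\end{align}
There are at most $d^k$ multi-indices, so \eqref{gram} and the Cauchy--Schwarz inequality give $\mathcal{N}\leq C^k$. Since $\sum_{|\alpha|=k}1/\alpha!=d^k/k!$, we obtain \eqref{poly}.

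\subsection{Terms with independent entries}
\label{sec:wigner}

We first show that a term of type (W) may be replaced by a larger Gaussian one. Let $g$ be a complex Ginibre matrix and $H$ an independent matrix from the Gaussian unitary ensemble, both with entries of variance one. Put
\begin{align}\label{Wprime}
W'_{xx'}=s\,g_{xx'}+\sqrt{\tau_{xx'}}\,H_{xx'} ,
\end{align}
where $\sqrt{\tau_{xx'}}$ is symmetric and constant on blocks, including the diagonal.

The determinant in \eqref{L2} is affine in each entry of $P'$. As a function of one pair $(\xi,\xi')=(P'_{xx'},P'_{x'x})$ it equals $f_0+f_1\xi+f_2\xi'+f_3(\xi\xi'-\tau_{xx'})$. Its mean square over this pair is at most
\begin{align}
|f_0|^2+C\left(|f_1|^2+|f_2|^2+|f_3|^2\right).
\end{align}
For the corresponding pair of \eqref{Wprime} the mean square is at least $|f_0|^2+s^2|f_1|^2+s^2|f_2|^2+s^4|f_3|^2$. This is Bessel's inequality for the orthonormal variables $1$, $g_{xx'}$, $g_{x'x}$ and $g_{xx'}g_{x'x}$. Diagonal entries are compared in the same way. If $s$ is a large constant, exchanging the pairs one at a time can thus only increase the left side of \eqref{L2}.

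For $W'$ the average is Gaussian. With $v_{ll'}=s^2+|\tau_{ll'}|$ one finds
\begin{align}\label{gaussPhi}
\Phi=\exp\Big[-\sum_{l,l'}\Big(&\tfrac12\tau_{ll'}(\bar\psi^T\Gamma_l\psi)(\bar\psi^T\Gamma_{l'}\psi)
+\tfrac12\tau_{ll'}^*(\bar\chi^T\Gamma_l\chi)(\bar\chi^T\Gamma_{l'}\chi)\nonumber\\
&+v_{ll'}(\bar\psi^T\Gamma_l\bar\chi)(\psi^T\Gamma_{l'}\chi)\Big)\Big].
\end{align}
All bilinears here are neutral. The coefficients of $\Phi_{2j}$ have absolute sum at most $C^j/j!$, and $\Phi_k=0$ for odd $k$. As $(2j)!\leq4^jj!^2$, this is \eqref{poly}.

\subsection{Summation over the degree}

The factor containing $w$ has coefficient sum $(2|w|)^k/k!\leq e^{2|w|^2}/\sqrt{k!}$ in degree $2k$. Multinomial coefficients with a fixed number of parts are at most $C^k$. Hence the product of all factors again satisfies \eqref{poly}, with a larger $d$ and an additional factor $e^{2|w|^2}$.

Let $Q(s)=\sum s_aQ_a$ and $q=\|Q(s)\|_\op$. Since $Q(s)$ is neutral, Eqs.~\eqref{overlap} and \eqref{carleman} give
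\begin{align}
\big|\big(\Omega_B,e^{[Q(s)]}\big)\big|\leq e^{10rq+4\varepsilon^2q^2}\leq M_0e^{5\varepsilon^2q^2},
\qquad M_0=e^{25r^2/\varepsilon^2}.
\end{align}
Cauchy's estimate on the polydisc of radius $\sqrt k/(\varepsilon d)$ shows that $|(\Omega_B,\omega^\alpha)|\leq M_0(C\varepsilon)^k\sqrt{k!}$ for $|\alpha|=k$. For $k\leq c_0N$ the contribution of degree $2k$ to the mean of \eqref{rep} is therefore at most
\begin{align}\label{degree}
M_0\,e^{2|w|^2}(C\varepsilon)^k .
\end{align}

For $c_0N<k\leq2N$ the Cauchy--Schwarz inequality suffices. The coefficients of $e^{[\widehat Y]}$ are, up to sign, the minors of $Y\oplus Y^*$. Its part of degree $2k$ thus has norm at most $(\sqrt2\|Y\|_2)^k/\sqrt{k!}$. That of $\Omega_B$ has norm at most $\varrho^{-k}\det(1+\varrho^2B\hc B)$ for every $\varrho>0$. Applying \eqref{carleman} to $\varrho\left(\begin{smallmatrix}0&B\\-B\hc&0\end{smallmatrix}\right)$ and choosing $\varrho=\sqrt k/\varepsilon$ bounds this by $M_0(C\varepsilon)^k/\sqrt{k!}$. Only Haar rotated and Gaussian terms are left, so
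\begin{align}
\E\|P-w\|_2^k\leq e^{|w|^2}(CN)^k\leq e^{|w|^2}C^kk!\qquad(c_0N<k\leq2N).
\end{align}
This gives \eqref{degree} again. The constant $C$ does not depend on $r$ or $\varepsilon$. We choose $\varepsilon$ with $C\varepsilon\leq1/2$ and sum over $k$, which proves Proposition~\ref{prop}.\done

\section{The Microscopic Spectrum - Truncation and Central Limit Theorem}
\label{sec:micro}

We now prove Theorem~\ref{thm:univ}. Proposition~\ref{prop} is always applied conditionally on $A$.

\subsection{Truncation}

With $B=(A-i)^{-1}$ define
\begin{align}
F(z)&=\frac{\det(K-z)}{\det(A-i)}=\det\big(1+B(P-z+i)\big),\\
F_L(z)&=\frac{\det(A_L+P_L-z)}{\det(A_L-i)}=\det\big(1+B\Pi_L(P-z+i)\big).
\end{align}
The definition of $t$ implies
\begin{align}\label{tails}
\Tr\Pi_L\leq2L\,t(L),\qquad\sum_{|a_j|>L}a_j^{-2}\leq\delta_L^2:=\frac{2t(L)}{L}.
\end{align}
By (A2), $\delta_L\to0$ in probability as $L\to\infty$, uniformly in $N$. In the decomposition
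\begin{align}
B(1-\Pi_L)=\frac{i}{A^2+1}(1-\Pi_L)+\frac{A}{A^2+1}(1-\Pi_L)
\end{align}
the first term has trace norm at most $\delta_L^2$. The second is balanced by (A1) and has Hilbert--Schmidt norm at most $\delta_L$.

Given $\eta>0$, we apply this with a large fixed $L_0$ and use $\|B\Pi_{L_0}\|_1\leq\Tr\Pi_{L_0}$. We obtain a constant $r$ and an event $\mathcal{E}$, determined by $A$ and of probability at least $1-\eta$, on which $B\in\mathcal{B}(r,\varepsilon/2)$. On $\mathcal{E}$, Proposition~\ref{prop} gives
\begin{align}\label{Fbound}
\E\big[|F(z)|^2\,\big|\,A\big]\leq Me^{2|z-i|^2},\qquad
\E\big[|F(z)-F_L(z)|^2\,\big|\,A\big]\leq M\delta_L^2e^{2|z-i|^2},
\end{align}
the latter if $\delta_L\leq\varepsilon/2$. The mean value property turns these into bounds on suprema over compact sets. So the random entire functions $F$ are tight, and $F-F_L\to0$ locally uniformly in probability as $L\to\infty$, uniformly in $N$.

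\subsection{The determinant far from the real axis}

To pass to the zeros we must exclude that a limit of $F$ vanishes identically. The following lemma does this and is also the source of the parity formula. Put
\begin{align}
D(y)=\frac{\det(K-iy)}{\det(A-iy)} .
\end{align}

\begin{lemma}\label{lem:far}
As $N$ and $y$ tend to infinity in any manner, $D(y)/D(-y)\to1$ in probability, and $1/D(y)$ is bounded in probability.
\end{lemma}

{\sl Proof.} Let $\bar B=\sum_l\Gamma_l\Tr[\Gamma_l(A-iy)^{-1}]/N_l$. By (A1) only the part $iy/(A^2+y^2)$ of the resolvent contributes. Hence $\bar B$ is odd in $y$, with $\|\bar B\|_1=t(y)$ and $\|\bar B\|_\op\leq Ct(y)/N$. The matrices $(A\mp iy)^{-1}\mp\bar B$ are balanced. They are orthogonal projections of the resolvents, so their Hilbert--Schmidt norms are at most $\sqrt{t(y)/y}$. By \eqref{stab} and (A2),
\begin{align}\label{DT}
D(\pm y)-\det(1\pm T)\to0\quad\text{in probability},\qquad T=\bar BP .
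\end{align}

We claim that $\|P\|_2/N$ is bounded in probability, while $\|P\|_\op/N$ and $\Tr(\Gamma_lP)/N$ tend to zero. For a term of type (W) this follows from $\E\|P'\|_2^2\leq CN^2$, $\E\Tr(P'P'^\dagger)^2\leq CN^3$ and $\E|\Tr\Gamma_lP'|^2\leq CN$. For a term of type (H) only the trace needs an argument. The covariance operator of $P'$ commutes with the group, has trace $\|S\|_2^2\leq CN^2$, and vanishes on the invariant matrices. Every non-trivial irreducible constituent of a tensor product of two defining representations or their conjugates has dimension at least $cN^2$. The eigenvalues of the covariance operator are therefore bounded, and again $\E|\Tr\Gamma_lP'|^2\leq CN$.

Consequently $\|T\|_2$ is bounded in probability, while $\|T\|_\op$ and $\Tr T$ tend to zero. For $\|T\|_\op\leq1/2$,
\begin{align}
\ln\det(1\pm T)=\pm\Tr T-\tfrac12\Tr T^2+O\big(\|T\|_\op\|T\|_2^2\big).
\end{align}
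Thus both $D(y)$ and $D(-y)$ equal $\exp(-\Tr T^2/2)+o(1)$ in probability.\done

Since $|F(iy)|\geq|D(y)|$ for $y\geq1$, every limit of $F$ is almost surely not the zero function. Take any sequence with $N,L\to\infty$. Along a subsequence $(F,F_L)$ converges in law to two equal copies of such a limit. Hurwitz's theorem now gives Theorem~\ref{thm:univ}(a).

\subsection{The Gaussian limit of the block}

By \eqref{tails} the dimension of the block is bounded in probability for fixed $L$. Eigenvalues depend continuously on the matrix. Part (b) therefore follows from (a) and the next lemma, applied to each term of $P$. For type (H) the lemma is the central limit theorem of \cite{KMS,KMRS}, and for ${\rm U}(N)$ it goes back to \cite{OV}. We include a proof in the generality that we need.

\begin{lemma}\label{lem:clt}
Let $v_1,\dots,v_\ell$ be a fixed number of deterministic unit vectors in $\mathbb{C}^N$. For type (W) assume that their largest entry tends to zero. Along any subsequence on which its covariances converge, the matrix $(v_i\hc P'v_j)$ converges in law to the centred Gaussian matrix with the limiting covariances.
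\end{lemma}

{\sl Proof.} For type (W) this is Lyapunov's central limit theorem.

For type (H), decompose the $v_i$ into the irreducible summands of $\rho$ and $\rho'$. The vectors $U\hc v_i$ and $V\hc v_j$ depend on each factor of $g^{-1}$ only through its action on a subspace of bounded dimension over $\mathbb{R}$, $\mathbb{C}$ or $\mathbb{H}$. The image of an orthonormal basis of this subspace has the law of $ZJ$. Here $Z$ has independent Gaussian entries of variance $1/n$, and $J=(Z\hc Z)^{-1/2}$ tends to the identity in every $L^p$. Collecting all factors in $Z$ and $J$, we get
\begin{align}
v_i\hc P'v_j=\mathcal{L}_i(ZJ)\hc\,S\,\mathcal{L}'_j(ZJ),
\end{align}
with bounded real-linear maps that satisfy $\mathcal{L}_i(gZ)=\rho(g)\mathcal{L}_i(Z)$ and $\mathcal{L}'_j(gZ)=\rho'(g)\mathcal{L}'_j(Z)$.

For fixed $J_1,J_2$ the expression $\mathcal{L}_i(ZJ_1)\hc S\mathcal{L}'_j(ZJ_2)$ is a quadratic form in standard Gaussian variables. It is centred, because the law of $Z$ is invariant under the group and $\E P'=0$. Its matrix has Hilbert--Schmidt norm $O(\|S\|_2/N)=O(1)$ and operator norm $O(\|S\|_\op/N)=o(1)$. In particular its fourth moment is bounded. Expanding $J-1$ in a fixed basis, we see that replacing $J$ by the identity costs $o(1)$ in $L^2$. Every real linear combination of the remaining forms is asymptotically Gaussian, by diagonalization and Lyapunov's theorem.\done

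\section{The Parity of the Number of Zero Modes}
\label{sec:parity}

We turn to Theorem~\ref{thm:parity}. A pair $\pm a_j$ contributes $1$ to $\det(A-iy)/\det(A+iy)$, and a zero mode contributes $-1$. Hence
\begin{align}\label{ratio}
\mathcal{R}(y):=\frac{\det(K-iy)}{\det(K+iy)}=(-1)^\nu\frac{D(y)}{D(-y)} .
\end{align}
By Lemma~\ref{lem:far}, the product over all eigenvalues satisfies
\begin{align}
(-1)^\nu\prod_j\varphi(\lambda_j/y)=(-1)^\nu\frac{\mathcal{R}(y)^2}{\mathcal{R}(2y)}\longrightarrow1 .
\end{align}
The combination \eqref{phi} was chosen so that $\ln\varphi(x)=O(|x|^{-3})$ for $|x|\geq4$. It remains to show that $y^3\sum_{|\lambda_j|>R}|\lambda_j|^{-3}\to0$ in probability.

Let $n_K(\varrho)$ be the number of eigenvalues with $|\lambda_j|\leq\varrho$. For $\varrho\geq y$ they lie within $2\varrho$ of $iy$, and Jensen's formula gives
\begin{align}\label{jensen}
n_K(\varrho)\ln2\leq\int_0^{2\pi}\frac{d\vartheta}{2\pi}\,
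\ln\left|\frac{\det(K-iy-4\varrho e^{i\vartheta})}{\det(K-iy)}\right| .
\end{align}
Restrict to the intersection $\mathcal{E}'$ of $\mathcal{E}$ with $\{|D(y)|\geq\delta\}$. For small $\delta$ and large $N$ it has probability at least $1-2\eta$. There $|F(iy)|\geq\delta$. Using \eqref{Fbound} and $\E\ln^+|F|\leq\frac12\ln(1+\E|F|^2)$, we find $\E[n_K(\varrho);\mathcal{E}']\leq C\varrho^2$. Summation over dyadic annuli yields
\begin{align}
\E\Big[y^3\sum_{|\lambda_j|>R}|\lambda_j|^{-3};\,\mathcal{E}'\Big]\leq\frac{Cy^3}{R}\longrightarrow0 .
\end{align}
As $\eta$ is arbitrary, \eqref{parity} follows.

Finally, take two limit laws with opposite parities. Choose $y_k\to\infty$ and $R_k\geq y_k^4$ such that, under both laws, there is almost surely no point on $|z|=R_k$ or at a pole of $\varphi(z/y_k)$. The $k$th truncated product is then almost surely continuous in the configuration. Since \eqref{parity} holds for arbitrarily slow growth of $y$ and $R$, these products converge in probability to $+1$ under one law and to $-1$ under the other. Along a subsequence they converge almost surely, so the laws are mutually singular.\done

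\section{Universality and Equivalence for the Chiral Ensemble}
\label{sec:chiral}

\subsection{Existence and universality of the limit}

For \eqref{chiral}, condition (A1) holds with $m=2$. We check (A2) and the delocalization by a standard Schur complement argument, using monotonicity in the spectral parameter as in \cite{CMS}.

Put $\tilde A=A/n$, $\eta=y/n$ and $g_x(y)=[\eta(\tilde A^2+\eta^2)^{-1}]_{xx}$. Let $\gamma$ be the average of $g_x$ over the second block. The Schur complement formula reads $1/g_x=\eta+u_x\hc T_xu_x$. Here $u_x$ is the $x$th column of $\tilde A$, and $T_x$ is the block of $\eta(\tilde A^2+\eta^2)^{-1}$ opposite to $x$, computed with row and column $x$ removed. By interlacing, $\gamma_x=\Tr T_x/n$ obeys $|\gamma_x-\gamma|\leq(\nu+1)/y$.

The moment bound for quadratic forms \cite[Lemma B.26]{BS} gives, conditionally on $T_x$,
\begin{align}
\E|u_x\hc T_xu_x-\gamma_x|^4\leq C\,n^{-4}(\Tr T_x^2)^2\leq C(\gamma_x/y)^2 .
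\end{align}
So $Z_x=(u_x\hc T_xu_x-\gamma_x)/\sqrt{\gamma_x}$ has $\E Z_x^4\leq C/y^2$, and
\begin{align}\label{schur}
\tfrac12\gamma_x-\tfrac12Z_x^2\leq\frac1{g_x}\leq\eta+\tfrac32\gamma_x+\tfrac12Z_x^2 .
\end{align}
Let $20(\nu+1)\leq y\leq n$ and fix $x$. Outside an event of probability $C/y^2$, we have $Z_x^2\leq1/10$ and the average of $Z^2$ over the second block is at most one. Averaging the upper bound in \eqref{schur} and using Jensen's inequality gives $1/\gamma\leq2+3\gamma/2$, so $\gamma\geq1/3$. The lower bound then gives $g_x\leq20$. Thus $\Prob(g_x(y)>20)\leq C/y^2$, and this is trivial for the remaining $y\geq1$.

Since $g_x(y)\leq s\,g_x(sy)$ for $s\geq1$, we conclude that
\begin{align}
\Prob\big(g_x(y)>20s\big)\leq C/s^2\qquad(y,s\geq1).
\end{align}
Now $t(y)=\sum_xg_x(y)/n$ gives (A2). Moreover $(\Pi_L)_{xx}\leq2Lg_x(L)/n$, and a union bound with $s=n^{3/4}$ shows that $\max_x(\Pi_L)_{xx}\to0$.

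We also need the unperturbed hard edge. For fixed $\nu$, any fixed number of the smallest singular values of $\sqrt nX$ converge jointly in law. The limit is a locally finite sequence of positive points that depends only on $\beta$ and $\nu$. For Gaussian entries see \cite{RR}, and for general entries see Tao and Vu \cite[Section 6]{TV}.

Write $A_L+P_L$ in a basis of left and right singular vectors of $X$. Then $A_L$ depends only on the singular values in $[0,L]$. The covariance of $P_R$ or $P_I$ is that of the invariant Gaussian ensemble of its shape, apart from the block traces for type (H) and the diagonal entries for type (W). Both corrections vanish on the block as $N\to\infty$, the second by delocalization. By Lemma~\ref{lem:clt}, $P_L$ converges conditionally on $A$ to the Gaussian matrix with the given shapes and variances.

For all but countably many $L$, the process $\Lambda_{A_L+P_L}$ therefore has a limit that depends only on the stated parameters and on $L$. By Theorem~\ref{thm:univ}(a), every subsequential limit of $\Lambda_K$ is the limit of these laws as $L\to\infty$. This proves Theorem~\ref{thm:chiral}(a). The first statement of (b) is then contained in Theorem~\ref{thm:parity}.

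\subsection{Two zero modes can be traded for a pair of levels}

For the second statement it suffices to compare $\nu$ with $\nu+2$, and by (a) we may take all matrices Gaussian and invariant. The idea is that moving the smallest singular value to zero raises the index by two. For $\beta=2$ this is the Palm relation between Bessel processes \cite{Bufetov}.

The singular values of $\sqrt nX$ have a density proportional to
\begin{align}
\prod_ja_j^{\beta(\nu+1)-1}e^{-\beta a_j^2/(2n)}\prod_{i<j}|a_i^2-a_j^2|^\beta .
\end{align}
Let $s$ be the smallest and $b=(b_1<\dots<b_{n-1})$ the others. Let $\mathsf{Q}$ be the law of the singular values of $\sqrt n$ times a Gaussian $(n+\nu+1)\times(n-1)$ matrix. This is the ensemble with the same $N$ and index $\nu+2$, and the prefactor $\sqrt n$ in place of $\sqrt{n-1}$ does not affect its limit. The joint law of $(s,b)$ is
\begin{align}\label{palm}
\frac1{\mathcal{Z}_n}\,s^{\beta(\nu+1)-1}e^{-\beta s^2/(2n)}
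\prod_j\Big(1-\frac{s^2}{b_j^2}\Big)^\beta\,\mathbf{1}_{0<s<b_1}\;ds\,\mathsf{Q}(db).
\end{align}

Let $T\geq1$ and $s_0=(2T)^{-1/2}$. The density in \eqref{palm} is at most $C_T/\mathcal{Z}_n$ for $s\leq T$. It is at least $c_T/\mathcal{Z}_n$ if $\sum b_j^{-2}\leq T$ and $s_0/2\leq s\leq s_0$. By the hard edge limit and (A2), $s$ is tight under \eqref{palm} and $\sum b_j^{-2}$ is tight under $\mathsf{Q}$. Integrating the two bounds for one large $T$ shows that $c\leq\mathcal{Z}_n\leq C$.

Both shapes are full, so we may diagonalize $A$ without changing the law of $P$. Let $h$ be a continuous function of $\Lambda_K$ with values in $[0,1]$, and let $\bar h(s,b)$ be its mean over $P$. Then $\bar h(0,b)$ is the corresponding mean for index $\nu+2$. A change of $s$ shifts two diagonal entries of $P_R$, which are Gaussian with positive variance. For $s,s'\in[0,T]$ the likelihood ratio of this shift has a bounded second moment, and the Cauchy--Schwarz inequality gives $\bar h(s,b)\leq C_T\bar h(s',b)^{1/2}$. Together with the two bounds on \eqref{palm} we obtain
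\begin{align}
\E_\nu h&\leq\Prob(s>T)+C_T\,(\E_{\nu+2}h)^{1/2},\\
\E_{\nu+2}h&\leq\mathsf{Q}\Big(\sum_jb_j^{-2}>T\Big)+C_T\,(\E_\nu h)^{1/2}.
\end{align}
The constants do not depend on $n$, and the first terms tend to zero as $T\to\infty$, uniformly in $n$. The inequalities pass to the limit laws, and by approximation in $L^1$ to indicators of Borel sets. Hence $\mathsf{P}_\nu$ and $\mathsf{P}_{\nu+2}$ have the same null sets.\done

\section{Generalization to Stronger Perturbations}
\label{sec:strong}

So far the matrix elements of $P$ were bounded in units of the level spacing. For independent entries the parity survives much longer. Put $\varphi_0(x)=(x-i)/(x+i)$ and
\begin{align}
\varphi_p(x)=\frac{\varphi_{p-1}(x)^{2^{2p-1}}}{\varphi_{p-1}(x/2)},
\end{align}
so that $\varphi_1=\varphi$. The logarithm of $\varphi_0$ is an odd series in $1/x$, and each step removes its leading term. Thus $\ln\varphi_p(x)=O(|x|^{-2p-1})$ for large $|x|$. Moreover $\varphi_p(x)$ is a product of integer powers of $\varphi_0(x/2^l)$, $0\leq l\leq p$, and the sum of the exponents is odd.

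\begin{theorem}\label{thm:strong}
Let $m=1$ and assume (A1) and (A2). Let $P=\sigma W$, where $W$ is a single term of type (W) and $\sigma\geq1$ may depend on $N$. Fix $p\geq1$, and let $y/\sigma^2\to\infty$ and $R/y^{1+1/(2p)}\to\infty$. Then
\begin{align}
(-1)^\nu\prod_{|\lambda_j|\leq R}\varphi_p(\lambda_j/y)\longrightarrow1
\end{align}
in probability, and the number of factors is $O(R)$ in probability.
\end{theorem}

In \eqref{chiral} the perturbation becomes comparable to $A$ when $\sigma^2$ is of order $N$. For $\sigma^2\leq N^{1-\delta}$ and large $p$ one may take $R=N^{1-\delta/2}$, so a vanishing fraction of the spectrum determines the parity.

{\sl Proof.} We first sharpen \eqref{L2} by keeping track of $b=\Tr B$. As in Section~\ref{sec:wigner}, we may replace $W$ by $W'$ when bounding a mean square. For $m=1$, Eq.~\eqref{gaussPhi} is the mean of $e^{[Q(\xi)]}$, where
\begin{align}
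[Q(\xi)]=\xi_1\bar\psi^T\psi+\xi_2\bar\chi^T\chi+\xi_3\bar\psi^T\bar\chi+\xi_4\psi^T\chi .
\end{align}
Here $\xi_1$, $\xi_2$ and the pair $(\xi_3,\xi_4)$ are independent centred Gaussians with $\E\xi_1^2=-\tau$, $\E\xi_2^2=-\tau^*$, $\E\xi_3\xi_4=-v$ and $\E\xi_3^2=\E\xi_4^2=0$. By \eqref{overlap} and the first bound in \eqref{scalar},
\begin{align}
\big(\Omega_B,e^{[Q(s)]}\big)=e^{s_1b+s_2b^*}\Psi(s),\qquad|\Psi(s)|\leq e^{C\|B\|_2^2|s|^2}.
\end{align}
Adding a constant $u$ to $W'$ shifts $(\xi_1,\xi_2)$ by $(u,u^*)$. We take $u=\tau b-w$ and use $\E\,e^{\xi_1b}f(\xi_1)=e^{-\tau b^2/2}\E f(\xi_1-\tau b)$, together with its counterpart for $\xi_2$. This is legitimate because $\Psi$ is a polynomial times an exponential. If $\|B\|_2$ is below a small constant, we arrive at
\begin{align}\label{sharp}
\E\big|e^{wb-\tau b^2/2}\det(1+B(W+\tau b-w))\big|^2\leq2\,e^{C\|B\|_2^2|w|^2}.
\end{align}
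Put $w=0$ and apply the Schwarz lemma to complex multiples of $B$. This gives
\begin{align}\label{sharp2}
\E\big|e^{-\tau b^2/2}\det(1+B(W+\tau b))-1\big|^2\leq C\|B\|_2^2 .
\end{align}

By (A2), $\kappa=\sigma^2t(y)/y$ tends to zero in probability, and we work on the event that it is small. The function $\mathfrak{m}(\zeta)=\Tr(A-\zeta)^{-1}=\sum_j\zeta/(a_j^2-\zeta^2)$ is odd. On the disc $|\zeta-iy|\leq y/2$ it satisfies $|\mathfrak{m}(\zeta)|\leq6t(y)$, and $\sigma^2\|(A\mp\zeta)^{-1}\|_2^2\leq4\kappa$. By Rouch\'e's theorem the equation
\begin{align}
\zeta=iy+\tau\sigma^2\mathfrak{m}(\zeta)
\end{align}
has a unique solution in this disc. Then $-\zeta$ solves the equation with $-iy$. Applying \eqref{sharp2} to $B=\sigma(A\mp\zeta)^{-1}$, we find
\begin{align}\label{Kdet}
\det(K\mp iy)=\det(A\mp\zeta)\,e^{\tau\sigma^2\mathfrak{m}(\zeta)^2/2}\,(1+o(1))
\end{align}
in probability. Since $\det(A-\zeta)=(-1)^\nu\det(A+\zeta)$, we get $(-1)^\nu\mathcal{R}(y)\to1$. The same holds at $2y,\dots,2^py$. As the sum of the exponents is odd, the claim is true for the product over all eigenvalues.

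To remove the large eigenvalues we return to \eqref{jensen}. Let $\mathcal{E}''$ be the event that $\kappa$ is small and that the errors in \eqref{Kdet} are below $1/2$. Its probability tends to one. On it, the bound on $\mathfrak{m}$ gives
\begin{align}
\ln|\det(K-iy)|\geq\ln|\det(A-iy)|-C\big(1+y\,t(y)\big).
\end{align}
For $\varrho\geq y$ take $B=\sigma(A-i\varrho)^{-1}$. Then $\|B\|_2^2=\sigma^2t(\varrho)/\varrho\leq\kappa$ and $|b|=\sigma t(\varrho)\leq\kappa\varrho/\sigma$. For $|z|\leq5\varrho$ we use \eqref{sharp} with $w=\tau b-(i\varrho-z)/\sigma$, which is $O(\varrho/\sigma)$. The result is
\begin{align}
\E\big[|\det(K-z)|^2\,\big|\,A\big]\leq2\,|\det(A-i\varrho)|^2e^{C\varrho t(\varrho)}.
\end{align}
Finally $\ln|\det(A-i\varrho)/\det(A-iy)|=\int_y^\varrho t(s)\,ds$. Inserting these three facts in \eqref{jensen} and using (A2) yields $\E[n_K(\varrho);\mathcal{E}'']\leq C\varrho$ for all $\varrho\geq y$. This bounds the number of factors. It also shows that the omitted factors contribute $O(y^{2p+1}/R^{2p})=o(1)$ to the logarithm, in probability.\done

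\section{Conclusion}
\label{sec:conclusion}

Under conditions (A1) and (A2), the central limit theorem for a finite block continues to describe the microscopic spectrum when the perturbation reaches the level spacing. The block only has to include the low non-zero modes. The finite Gaussian ensembles of \cite{KMS,KMRS} and the microscopic limits of the Wilson and Osborn ensembles thus have a common origin.

In this regime the former zero modes are mixed with the other levels, but the parity of their number can still be read off the small eigenvalues. The reason is that a centred perturbation hardly changes the spectral asymmetry on scales much larger than its variance. For the chiral ensemble with full shapes and $\sigma_R>0$, the parity is the only information about $\nu$ that can be obtained with certainty.

We have not treated the deformed Haar measure of \cite{KMRS}, and Theorem~\ref{thm:strong} is proved only for independent entries. It also remains open whether the exact doubling of the levels in the Majorana ensemble of \cite{KMRS} leaves a finer invariant that separates its two phases.

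\end{document}
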